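\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Short Proofs of Klebanov's Characterizations of Two-Point and Related
Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of Klebanov's characterizations of the two-point law
among symmetric distributions on the line. For two summands it is enough to
compare the atoms at the origin; for any number of summands, one tangent line
suffices. His characterizations of the uniform and logistic laws among
non-degenerate symmetric distributions are proved without moment assumptions.

\medskip
\noindent\textbf{Key words:} linear forms with random coefficients; two-point
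distribution; uniform distribution; logistic distribution.
\end{abstract}

\section{Characterization by equality in distribution}\label{sec1}

Klebanov \cite{K19} (see also \cite{K21}) characterized the symmetric two-point
law by properties of linear forms with random coefficients. His proof passes to
a functional equation for the characteristic function and then invokes a
uniqueness theorem for intensively monotone operators, together with the strong
positivity of the family $\cos(at)$, both taken from \cite{KKM}. Feldman
\cite{F} treated the case of two summands on a class of Abelian groups by means
of O'Connor's theorem on d'Alembert's equation. The proofs below need none of
these results, and the first of them uses no characteristic functions.

We say that $X$ has the law $B_a$, where $a\ge0$, if $X$ is distributed as $a$
times a fair random sign. The degenerate law $B_0$ satisfies all the conditions
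in Sections \ref{sec1} and \ref{sec2}. It is tacitly excluded in \cite{K19};
for non-degenerate $X$ our conclusions hold with $a>0$, as stated there. The
five theorems below are numbered as in \cite{K19}, apart from which we add one
remark at the end of this section.

\begin{thm}\label{th1}
Let $X$ be symmetric, let $X_1,X_2$ be copies of $X$, and let
$\p[\varepsilon=0]=\p[\varepsilon=1]=\frac12$, with $X_1,X_2,\varepsilon$
independent. Then
\begin{equation}\label{eq1}
\varepsilon X_1\eqd\tfrac12(X_1+X_2)
\end{equation}
if and only if $X$ has the law $B_a$ for some $a\ge0$.
\end{thm}

\begin{proof}
Put $p(x)=\p[X=x]$. Since $p$ is even and $\sum_x p(x)\le1$, it attains its
maximum at some $a\ge0$. Equating the probabilities that the two sides of
\eqref{eq1} vanish, we get
\[
\frac{1+p(0)}{2}=\sum_x p(x)p(-x)\le p(a).
\]
If $a=0$, this says that $p(0)=1$. If $a>0$, it gives $p(a)=p(-a)\ge\frac12$,
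and these two atoms carry all the mass.

Conversely, under $B_a$ both sides of \eqref{eq1} have the law
$\frac14\delta_{-a}+\frac12\delta_0+\frac14\delta_a$.
\end{proof}

We turn to an arbitrary number $n\ge2$ of summands. Let $\varepsilon_n$ be
distributed as the absolute value of a sum of $n$ independent fair signs:
\begin{equation}\label{eq2}
\begin{aligned}
\p[\varepsilon_n=n-2k]&=2^{1-n}\binom nk &&\text{for } 0\le k<n/2,\\
\p[\varepsilon_n=0]&=2^{-n}\binom n{n/2} &&\text{if $n$ is even.}
\end{aligned}
\end{equation}
This is the law that appears in equations (1.4) and (1.5) of \cite{K19}. (The
statement preceding those equations misprints the list of values and, for even
$n$, puts at $n$ the mass that belongs at $0$.) All we need to know about it is
that $\E\cos(\varepsilon_n u)=\cos^n u$ for real $u$, which holds because a
fair sign has characteristic function $\cos u$.

\begin{thm}\label{th2}
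Let $n\ge2$, let $X$ be symmetric, let $X_1,\dots,X_n$ be copies of $X$, and
let $\varepsilon_n$ have the law \eqref{eq2}, with
$X_1,\dots,X_n,\varepsilon_n$ independent. Then
\begin{equation}\label{eq3}
\varepsilon_nX_1\eqd X_1+\dots+X_n
\end{equation}
if and only if $X$ has the law $B_a$ for some $a\ge0$.
\end{thm}

\begin{proof}
Let $f(t)=\E\cos(tX)$ be the characteristic function of $X$. That of the
symmetric variable $\varepsilon_nX_1$ is
$\E\cos(t\varepsilon_nX_1)=\E\cos^n(tX)$, as we see by conditioning on $X_1$.
So \eqref{eq3} means that
\begin{equation}\label{eq4}
\E\cos^n(tX)=\bigl(\E\cos(tX)\bigr)^n\quad\text{for all }t.
\end{equation}
This clearly holds if $|X|$ is constant.

Conversely, assume \eqref{eq4}. For all sufficiently small $t$ the number
$m=f(t)$ satisfies $m>0$ and $nm^{n-1}\ge1$. Subtract from $y^n$ its tangent
at $m$:
\[
h(y)=y^n-nm^{n-1}y+(n-1)m^n.
\]
Then $h(m)=0$, and $h>0$ elsewhere on $[-1,1]$: on $[0,1]$ by strict
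convexity, and on $[-1,0]$ because $y^n\ge y\ge nm^{n-1}y$ there. But
$\E h(\cos(tX))=0$ by \eqref{eq4}. Hence $\cos(tX)=f(t)$ almost surely. Taking
$t=1/k$ for all large integers $k$, we find that, almost surely,
\[
X^2=\lim_{k\to\infty}2k^2\bigl(1-\cos(X/k)\bigr)
   =\lim_{k\to\infty}2k^2\bigl(1-f(1/k)\bigr).
\]
The right side is not random. So $|X|$ is almost surely a constant $a$, and by
symmetry $X$ has the law $B_a$.
\end{proof}

For $n=2$, equation \eqref{eq4} is the case of equality in the classical
inequality $1+f(2t)\ge2f^2(t)$; see, for instance, \cite[inequality (8)]{PS}.
Subtracting a tangent is the usual way to prove Jensen's inequality, and
versions of that inequality for convex-concave functions, such as odd powers,
are known \cite{HPP}. The point here is that \eqref{eq3} is itself a case of
equality in an inequality of this kind.

\begin{rem}
Feldman \cite[Theorem 4.2]{F} proved that $2\varepsilon X_1\eqd X_1+X_2$ holds
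exactly for the laws $\frac12(\delta_a+\delta_{-a})$, when $X$ is symmetric and
takes values in a second countable locally compact Abelian group with no
nonzero compact subgroups. Counting atoms shows that neither the symmetry nor
the condition on subgroups is needed. Put $q=\p[2X=0]$ and
$r(x)=\frac12(p(x)+p(-x))$, and let $a$ maximize $r$. Then
\[
\frac{1+q}2=\sum_xp(x)p(-x)\le\sum_xr^2(x)\le r(a).
\]
If $2a=0$, then $r(a)=p(a)\le q$, which forces $q=1$ and $p(a)=1$. If
$2a\ne0$, then $p(a)+p(-a)\ge1$, so $X$ is concentrated on $\{a,-a\}$. The
first equality now reads $2p(a)p(-a)=\frac12$, whence $p(a)=p(-a)=\frac12$.
Conversely, for these laws both forms have the law
$\frac14\delta_{-2a}+\frac12\delta_0+\frac14\delta_{2a}$.
\end{rem}

\section{Characterization by independence of two forms}\label{sec2}

\begin{thm}\label{th3}
Let $X,X_1,X_2,\varepsilon$ be as in Theorem \ref{th1}. The forms
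\[
L_1=\varepsilon X_1+(1-\varepsilon)X_2,\qquad
L_2=\varepsilon X_1-(1-\varepsilon)X_2
\]
are independent if and only if $X$ has the law $B_a$ for some $a\ge0$.
\end{thm}

\begin{proof}
We have $|L_1|=|L_2|$ and $L_1\eqd X$. If the forms are independent, then
$|L_1|$ is independent of itself, hence almost surely constant, and so is
$|X|$. Conversely, $(L_1,L_2)$ equals $(X_1,X_1)$ or $(X_2,-X_2)$ according to
the value of $\varepsilon$. Under $B_a$ it is therefore uniformly distributed
on $\{-a,a\}^2$, and its coordinates are independent.
\end{proof}

\section{Characterization of the uniform law}\label{sec3}

The two remaining theorems are stated in \cite{K19} under the assumption
$\E|X|^3<\infty$, which serves to set up a contraction in a space of smooth
functions. We keep Klebanov's ratio $K$ and his infinite product, but replace
the contraction by the half-angle formula. No moment assumption is then
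required. We use the standard relation
\begin{equation}\label{eq5}
\lim_{s\to0}\frac{2(1-f(s))}{s^2}=\E X^2\in[0,\infty]
\end{equation}
for the characteristic function $f$ of a symmetric $X$. It follows from Fatou's
lemma and the bound $1-\cos u\le u^2/2$.

\begin{thm}\label{th4}
Let $X$ be symmetric and non-degenerate, let $X_1,X_2,X_3$ be copies of $X$,
and let $\p[\xi=\frac12]=\p[\xi=1]=\frac12$, with $X_1,X_2,X_3,\xi$
independent. Then
\[
\xi X_1+\tfrac14(X_2+X_3)\eqd\tfrac12(X_1+X_2+X_3)
\]
if and only if $X$ is uniform on $(-A,A)$ for some $A>0$.
\end{thm}

\begin{proof}
In terms of $f$, the condition is
\begin{equation}\label{eq6}
\tfrac12\bigl(f(t)+f(t/2)\bigr)f^2(t/4)=f^3(t/2).
\end{equation}
Write $g(u)=\sin u/u$, with $g(0)=1$. Since $g(2u)=g(u)\cos u$, the
characteristic function $g(At)$ of the uniform law satisfies \eqref{eq6}.
Iterating the same identity gives $g(2u)=\prod_{j\ge0}\cos(u/2^j)$.

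Now assume \eqref{eq6}, and choose $T>0$ with $f>0$ on $[0,T]$. On this
interval $K(t)=f(t)/f(t/2)$ is positive and satisfies
\begin{equation}\label{eq7}
K(t/2)=\sqrt{\tfrac12\bigl(1+K(t)\bigr)},
\end{equation}
and $f(t)=\prod_{j\ge0}K(t/2^j)$ because $f$ is continuous and $f(0)=1$.
Fix $t\in(0,T]$. If $K(t)>1$, then by \eqref{eq7} every factor exceeds $1$,
contrary to $f\le1$. So $K(t)=\cos\theta$ with $0\le\theta<\pi/2$, and
\eqref{eq7} gives $K(t/2^j)=\cos(\theta/2^j)$. Therefore
\[
f(t/2^k)=g(2\theta/2^k),\qquad k=0,1,2,\dots
\]
Let $k\to\infty$. Since $1-g(u)=u^2/6+o(u^2)$, relation \eqref{eq5} yields
$\E X^2=(2\theta)^2/(3t^2)$. Thus $\E X^2$ is finite, and $2\theta=At$, where
$A=\sqrt{3\E X^2}>0$ does not depend on $t$. The case $k=0$ now shows that
$f(t)=g(At)$ on $[0,T]$.

If this equality holds on an interval $[0,R]$, then \eqref{eq6} extends it to
every $t\in[0,2R]$ with $g(At/4)\ne0$, and continuity covers the finitely many
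remaining points. So it holds for all $t\ge0$, and both functions are even.
\end{proof}

\section{Characterization of the logistic law}\label{sec4}

The same argument works for the logistic density
\[
\rho(x)=\frac{\pi}{4\cosh^2(\pi x/2)},\qquad x\in\mathbb R,
\]
whose characteristic function is $G(t)=t/\sinh t$, with $G(0)=1$.

\begin{thm}\label{th5}
Let $X,X_1,X_2,X_3,\xi$ be as in Theorem \ref{th4}. Then
\[
\xi X_1+\tfrac12(X_2+X_3)\eqd X_1+\tfrac14(X_2+X_3)
\]
if and only if $X$ has the density $\rho(x/a)/a$ for some $a>0$.
\end{thm}

\begin{proof}
After rearrangement, the equation for $f$ is
\begin{equation}\label{eq8}
f(t)\bigl(2f^2(t/4)-f^2(t/2)\bigr)=f^3(t/2).
\end{equation}
On an interval $[0,T]$ where $f>0$, it is equivalent to \eqref{eq7} for the
function $K(t)=f(t/2)/f(t)$. For $f(t)=G(at)$ this function is $\cosh(at/2)$,
so $G(at)$ is a solution.

Conversely, assume \eqref{eq8}, choose such a $T>0$ and fix $t\in(0,T]$. Now
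$1/f(t)=\prod_{j\ge0}K(t/2^j)$. If $K(t)<1$, then every factor is less than
$1$, contrary to $f\le1$. Hence $K(t)=\cosh\theta$ with $\theta\ge0$, and
$K(t/2^j)=\cosh(\theta/2^j)$. As $\prod_{j\ge0}\cosh(u/2^j)=1/G(2u)$, we obtain
$f(t/2^k)=G(2\theta/2^k)$ for all $k\ge0$. Since $1-G(u)=u^2/6+o(u^2)$,
relation \eqref{eq5} gives $2\theta=at$ with $a=\sqrt{3\E X^2}\in(0,\infty)$.
So $f(t)=G(at)$ on $[0,T]$.

If this equality holds on $[0,R]$ and $0\le t\le2R$, then the right side of
\eqref{eq8} is positive. The bracket on the left is therefore nonzero, and
\eqref{eq8} forces $f(t)=G(at)$. The equality thus extends to all $t\ge0$, and
by evenness to the whole line.
\end{proof}

\begin{thebibliography}{9}

\bibitem{K19}
L.B. Klebanov (2019) Characterizations of Two-Points and Other Related
Distributions, arXiv:1908.01865.

\bibitem{K21}
L.B. Klebanov (2021) Characterization of probability distributions by the
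properties of linear forms with random coefficients, Zap. Nauchn. Sem. POMI,
501, 181--193 (in Russian).

\bibitem{KKM}
A.V. Kakosyan, L.B. Klebanov and I.A. Melamed (1984) Characterization of
Distributions by the Method of Intensively Monotone Operators, Lecture Notes in
Mathematics, 1088, Springer-Verlag, Berlin.

\bibitem{F}
G. Feldman (2025) Characterization of Probability Distributions on Locally
Compact Abelian Groups by the Property of Identical Distribution of Linear
Forms with Random Coefficients, arXiv:2510.02633.

\bibitem{PS}
A.B. Pevnyi and S.M. Sitnik (2016) Inequalities of M.G. Krein, Yu.V. Linnik and
E.A. Gorin for positive definite functions, arXiv:1609.01218 (in Russian).

\bibitem{HPP}
S. Hussain, J. Pe\v{c}ari\'c and I. Peri\'c (2008) Jensen's Inequality for
Convex-Concave Antisymmetric Functions and Applications, J. Inequal. Appl.,
Article ID 185089.

\end{thebibliography}

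\end{document}
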